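# One Extra Seat Matches Optimal Screening: Allocation among Independent Units with Costly, Optional Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A program that allocates a scarce resource from predicted need can pay to verify candidates, and can also serve them unverified. For binary need, exact verification and a continuum population, verification is known to belong at the allocation margin. With a finite population and general outcomes, the problem contains Pandora's box with nonobligatory inspection and is NP-hard. We show that a margin rule nevertheless solves it up to one seat. We assume $n$ independent units with benefits in $[0,1]$. Each has its own known, finite screening protocol, which may be noisy and take many steps but prescribes which test comes next. The objective is expected benefit minus screening cost. With $k$ seats, the rule earns at least as much as the optimal adaptive policy with $k-1$ seats. It also earns a $1-1/k$ share of the optimum with $k$ seats, improving the known $1-O(1/\sqrt k)$. With several programs and known delivery costs, one extra seat per program suffices. For a single program without delivery costs, a second rule loses $O(\log^2 N)$ *summed over all capacities*, where $N$ is the total number of protocol states. In contrast, policies that decide in advance who may be served unverified can lose $\Omega(\sqrt n)$ at each of a constant fraction of the capacities.

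## 1 Introduction

Social and humanitarian programs often rank candidates with a predictive model and then spend money checking some of them. Cortes-Gomez, Dulce Rubio, Patiño and Wilder [10] determined whom to check when need is binary, one check reveals it exactly, and the population is a continuum. The optimal policy screens a band of risk scores around the allocation cutoff and serves everyone above the band without a check. They leave imperfect screening open.

Verification in practice is less uniform. Need comes in degrees, a remote household costs more to visit than an urban one, and an inconclusive phone call may be followed by a document review. The number of recipients is a hard limit, so every result moves the cutoff for everyone else. The resulting problem is NP-hard even with one seat and one test per candidate [12]. The difficulty comes from the option to serve someone unverified: without it, an index policy is optimal for a single program [20, 13].

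We ask: *how much is lost by screening at the margin in this general problem?* The answer is at most one seat, once the margin is defined correctly. Each unit carries an interval $[\ell,h]$, computed from its own protocol, of the cutoffs at which its next test pays for itself. For $k$ seats the rule is as follows.

> Shortlist the $k$ units with the largest $h$. Take the shortlisted unit with the smallest $\ell$. If this $\ell$ is below the $h$ of some unit off the shortlist, give that shortlisted unit its next test and repeat. Otherwise serve the shortlist.

Our contributions, all for independent units with known finite protocols and benefits in $[0,1]$, are these.

- We prove that this rule with $k$ seats does at least as well as every adaptive policy with $k-1$ seats, and attains a $1-1/k$ share of the optimum with $k$ seats. With several programs and known delivery costs, it needs one extra seat per program (Theorem 1).
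- We extend the extra-seat guarantee, up to any $\varepsilon>0$, to a screening budget that holds in expectation. For one program whose capacity is bought at a convex cost, the loss is at most the largest second difference of that cost (Corollaries 1 and 2).
- For one program without delivery costs, we give a cautious variant whose losses at all capacities add up to $O(\log^2N)$ (Theorem 2).
- We show that the factor $1-1/k$ is tight for the margin rule, and that two-stage and committing policies can lose order $\sqrt n$ (Propositions 2 and 3).

## 2 Related work

Cai et al. [7] and Cortes-Gomez et al. [10] study information acquisition before allocation, and Perdomo [17] compares better prediction with more capacity. For binary labels and exact tests, Zhang et al. [23] prove that sequential inspection at the selection boundary is optimal under a hard cap on tests, and that a single batch can lose a square-root term. With binary labels, exact tests and equal costs, our rule inspects in their order. Our subject is general outcomes and unit-specific, multi-step tests, where no single ranking describes the units.

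With one test per unit, our problem is Pandora's box with nonobligatory inspection [11, 4]. Polynomial-time approximation schemes exist for one selection [12, 2] and for several [3]. Such a scheme is more accurate than our rule for small $k$. It is polynomial only for a fixed relative error, so it does not by itself give an error of one seat as $k$ grows. For multi-step protocols, the best guarantee we know for large $k$ is $1-O(1/\sqrt k)$. It follows from the reduction of Chawla, Christou and Dang [8] and Yan's correlation gap [22]. Their model also allows a choice among tests, which ours does not. They use committing policies, which cannot improve this order (Proposition 2).

Several of our tools are known. The endpoints $h$ and $\ell$ are multi-step versions of Weitzman's reservation value [20] and Doval's backup value [11]. Our benchmark is the Whittle integral [21, 5], in the surrogate-value form developed in [16, 18, 9]. Kleinberg, Waggoner and Weyl [16] use descending prices to coordinate obligatory inspection. The lattice of assignment prices and the submodularity of the dual are classical [19, 1]. The shortlist resembles interval-based selection rules [14, 15], and the extra-seat comparison is in the spirit of Bulow and Klemperer [6]. The new step is to charge every loss against the Whittle integral to the fall of a hidden price vector, which never rises.

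## 3 Setup: Resource Allocation with Sequential Screening

There are $n$ units. Unit $i$ has a latent benefit $Y_i\in[0,1]$ from receiving the resource. Appendix A collects the notation.

**Screening.** Each unit has a known *protocol*, a finite acyclic Markov chain whose state summarizes its covariates and test results so far. In a nonterminal state $x$, the decision-maker may pay $c(x)>0$ to observe the random next state $x'$. The score $v(x)=\mathbb E[Y_i\mid x]$ satisfies $v(x)=\mathbb E[v(x')\mid x]$. A terminal state need not reveal $Y_i$. The pairs consisting of $Y_i$ and its protocol path are independent across units. We write $N$ for the total number of states in all protocols.

**Allocation.** There are $d$ programs with integer capacities $\mathbf k=(k_1,\dots,k_d)$. A unit may be assigned to at most one program, whatever its current state. Assigning $i$ to $j$ yields $Y_i-e_{ij}$, where $e_{ij}\ge0$ is a known delivery cost. A cost above $1$ encodes ineligibility. For $z\in\mathbb R^n$, let
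$$A_{\mathbf k}(z)=\max_{\sigma}\sum_{(i,j)\in\sigma}(z_i-e_{ij}),$$
where $\sigma$ ranges over feasible assignments. The *single-program case* is $d=1$, $e_{i1}=0$ and $1\le k<n$. There $A_k(z)$ is the sum of the $k$ largest entries. We write $z_{(m)}$ for the $m$-th largest entry.

**Objective.** A policy tests units one step at a time, using all earlier results, and then stops and chooses a feasible assignment. Its value is the expected yield minus the expected screening cost. The largest value of any policy is $\mathrm{OPT}(\mathbf k)$.

## 4 Screening at a Moving Margin

We first bound the value of every policy. We then define the margin rule and compare it with that bound.

### 4.1 Screening Intervals and an Upper Bound

Working backward from terminal states, we give each state $x$ an interval $[\ell(x),h(x)]$ and a *surrogate value* $W(x)$, which is a function of the random path from $x$ onward. At a terminal state, $\ell=h=W=v(x)$.

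At a nonterminal state, put $W'=W(x')$. If $c(x)\ge\mathbb E(W'-v(x))^+$, set $\ell=h=v(x)$. Otherwise let $\ell<v(x)<h$ solve
$$\mathbb E(\ell-W')^+=c(x)=\mathbb E(W'-h)^+.\tag{1}$$
In both cases,
$$W(x)=\min\{h,\max\{\ell,W'\}\}.$$
The decision-maker observes $\ell$ and $h$, but generally does not observe $W$. Let $W=(W_1,\dots,W_n)$ be the surrogate values at the initial states.

**Proposition 1 (Whittle Bound).** $\mathrm{OPT}(\mathbf k)\le\Psi(\mathbf k):=\mathbb E\,A_{\mathbf k}(W)$.

All proofs are in Appendix B. We include one for this known bound because we need an exact expression for its slack.

**Remark 1.** For an exact test of a Bernoulli$(\mu)$ benefit at cost $c<\mu(1-\mu)$, we have $\ell=c/(1-\mu)$ and $h=1-c/\mu$. A cutoff $\lambda\in(0,1)$ lies in $[\ell,h]$ exactly when $c/(1-\lambda)\le\mu\le1-c/\lambda$. This is the screening band of [10], including the cost-ratio formula for its upper edge.

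### 4.2 The Margin Rule

Assume every $k_j\ge1$. For seat prices $q\in\mathbb R_+^d$, the cutoff faced by unit $i$ is $m_i(q)=\min_j(e_{ij}+q_j)$. Linear programming duality gives
$$A_{\mathbf k}(z)=\min_{q\ge0}L_z(q),\qquad L_z(q)=\sum_jk_jq_j+\sum_i\big(z_i-m_i(q)\big)^+.\tag{2}$$
The minimizers form a compact lattice (Lemma 3). Write $\ell_i,h_i$ for the endpoints at the current state of unit $i$. The **margin rule** repeats three steps.

1. Compute an optimal assignment $\sigma$ for the vector $h$, and the smallest minimizer $p$ of $L_h$. Call the assigned units the *shortlist*.
2. If $\ell_i\ge m_i(p)$ for every shortlisted unit, stop and implement $\sigma$.
3. Otherwise give one test to a shortlisted unit that maximizes $m_i(p)-\ell_i$.

In the single-program case, we take the shortlist to be $k$ units with the largest $h$. Then $p=h_{(k+1)}$, and this is the rule in the introduction. Denote the value of the rule by $\mathrm{MR}(\mathbf k)$.

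**Theorem 1 (One Extra Seat per Program).** *For every instance of the model in Section 3 with $\kappa=\min_jk_j\ge1$,*
$$\mathrm{MR}(k_1,\dots,k_d)\ \ge\ \mathrm{OPT}(k_1-1,\dots,k_d-1).$$
*Moreover,*
$$\mathrm{MR}(\mathbf k)\ge\Big(1-\frac1\kappa\Big)\mathrm{OPT}(\mathbf k)\qquad\text{and}\qquad\mathrm{MR}(\mathbf k)\ge\mathrm{OPT}(\mathbf k)-d.$$
*All three bounds hold with $\Psi$ in place of $\mathrm{OPT}$.*

*Proof sketch.* Draw all test results in advance. Let $r$ be the largest price vector below $p$ that minimizes the dual for the current surrogate values. For one program, $r=\min\{W_{(k)},h_{(k+1)}\}$. The rule cannot observe $r$.

*Step 1: A test can lose in only one way.* Because the tested unit is shortlisted, a loss against $\Psi$ arises only when its surrogate value drops from $\ell_i$ to something smaller.

*Step 2: The tested unit is at the hidden margin.* The choice of the weakest shortlisted unit forces $\ell_i\le m_i(r)$.

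*Step 3: Hidden prices never rise, and their fall pays for the loss.* A favorable result cannot raise $r$, because the unit was already worth serving at all prices below $p$. By Step 2, an unfavorable result loses no more than the fall in $\sum_jr_j$.

The total loss is therefore at most the initial value of $\sum_jr_j$, the price of one seat in each program. ∎

The bounds do not depend on the population size, the length of the protocols or the accuracy of the tests. The rule may perform thousands of tests, and all of its mistakes together cost at most one seat per program.

### 4.3 Screening Budgets and Elastic Capacity

As in [10], screening may be limited by a budget that holds in expectation. Let $V^*(\alpha,\mathbf k)$ be the largest expected yield, before screening costs, among policies with expected total screening cost at most $\alpha$.

**Corollary 1 (Expected Screening Budget).** *Let $\alpha,\varepsilon>0$ and all $k_j\ge1$. Some lottery over at most two margin rules, each run with all test costs multiplied by a constant, has expected screening cost at most $\alpha$ and expected yield at least $V^*(\alpha,\mathbf k-\mathbf 1)-\varepsilon$. It respects the capacities $\mathbf k$ on every realization.*

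The loss becomes much smaller when capacity can be bought.

**Corollary 2 (Elastic Capacity).** *Consider one program without delivery costs or a capacity limit, in which serving $K$ units costs $g_1+\dots+g_K$. Suppose $0\le g_1\le\dots\le g_n\le1$ and $g_{K+1}-g_K\le\eta$ for all $K<n$. Add $n$ dummy units with known benefits $g_1,\dots,g_n$, run the margin rule with $n$ seats, and serve the real units it selects. This policy is within $\eta$ of optimal.*

For example, if serving $K$ units costs $K^2/(2n)$, the loss over the whole population is at most $1/n$.

### 4.4 Vanishing Loss at Most Capacities

A small loss is also possible under a hard capacity, outside a small set of capacities. Consider the single-program case. Put $\delta=N^{-3}$, $\Lambda=3\ln N$ and $\rho=\lceil4\Lambda\rceil$. Let $\mathcal F_t$ be the history after $t$ tests.

The **cautious rule** maintains a shrinking band of plausible cutoffs for the initial surrogate values $W$. Starting from $a_{-1}=0$ and $b_{-1}=1$, it sets
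$$a_t=\max\Big\{a_{t-1},\ \min\{s:\mathbb P(W_{(k+1)}\le s\mid\mathcal F_t)>\delta\}\Big\},$$
$$b_t=\min\Big\{b_{t-1},\ \max\{s:\mathbb P(W_{(k)}\ge s\mid\mathcal F_t)>\delta\}\Big\}.$$
If $a_t<b_t$ and some unit has $[\ell_i,h_i]\supseteq[a_t,b_t]$, the rule tests such a unit. Otherwise it stops and serves the $k$ units with the largest current scores. Denote its value by $\mathrm{CR}(k)$. Zhang et al. [23] use a related device, a range of plausible budget splits, for exact binary tests.

**Theorem 2 (Total Loss over All Capacities).** *Consider the single-program case, with $W_{(m)}=1$ for $m\le0$ and $W_{(m)}=0$ for $m>n$. If the $W_i$ are almost surely distinct, then for $1\le k<n$,*
$$\Psi(k)-\mathrm{CR}(k)\le2\Lambda\,\mathbb E\big[W_{(k-\rho)}-W_{(k+\rho+1)}\big]+\frac2N.\tag{3}$$
*For every population, with ties broken by a sufficiently small perturbation,*
$$\sum_{k=1}^{n-1}\big(\mathrm{OPT}(k)-\mathrm{CR}(k)\big)\le200\ln^2N.\tag{4}$$

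Thus the loss exceeds $\varepsilon$ at no more than $200\ln^2(N)/\varepsilon$ capacities. When $N$ is polynomial in $n$, the loss averaged over capacities is $O(\log^2n/n)$. This is a loss for the entire population, and it needs no smoothness assumption on the scores.

## 5 Computing the Screening Rules

The intervals are computed separately for each unit. The law of $W(x)$ is supported on the endpoints of states reachable from $x$, so it has at most $2N$ atoms. One backward pass mixes the laws of the successors, solves the piecewise linear equations (1), and clips the result.

Either rule performs at most $N-n$ tests. A step of the margin rule solves an assignment problem and finds the optimal dual with the smallest total price. For one program, sorting suffices. A step of the cautious rule needs the conditional law of the number of surrogate values above each atom. This is a sum of independent indicators and is computed by convolution. Both rules therefore use polynomially many arithmetic operations.

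## 6 Examples

The first example shows that the choice of whom to serve unverified must remain adaptive. With one test per unit, call a policy *committing* if it fixes a set $D$ in advance, never tests units in $D$, and serves other units only after testing them. The order of its tests may be adaptive. This class contains the two-stage policies of [10] and the committing policies of [4, 8].

**Proposition 2 (Loss from Commitment).** *Take $n$ units with Bernoulli$(1/2)$ benefits and exact tests of cost $1/8$. The margin rule is optimal at every capacity $1\le k<n$. For all large $n$ and every $k\in[0.6n,0.9n]$, every committing policy has value at most $\mathrm{OPT}(k)-\sqrt n/60$.*

The next two examples show the limits of our analysis.

**Proposition 3 (Sharpness).** *Fix $k\ge1$ in the single-program case.*

*(i) For every $\varepsilon>0$, some instance has $\mathrm{MR}(k)\le(1-1/k+\varepsilon)\,\mathrm{OPT}(k)$.*

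*(ii) Some instance has $\mathrm{OPT}(k)=\Psi(k)-1/32$.*

By (ii), no policy has worst-case relative error $o(1/k)$ against the Whittle bound.

## 7 Discussion and Limitations

Screening at the margin remains nearly optimal with general benefits, unequal costs and noisy multi-step tests, provided that each unit is described by an interval and the margin is updated after every result. No algorithm can improve on the margin rule by more than the rule itself gains from one further seat in each program.

The results assume that the protocols are known and that units are independent. They do not cover estimation error, or spatial dependence of the kind found in demining. They also do not cover a choice among tests, or unknown benefits that differ across programs. Screening is priced or budgeted in expectation, and we have no comparable guarantee under a hard cap on screening expenditure. Both rules are sequential, and we do not charge for delay. The paper is theoretical, and the constants in Theorem 2 make it informative only for large populations.

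## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $n,\ d,\ N$ | Numbers of units, programs and protocol states |
| $v(x),\ c(x)$ | Score and cost of the next test in state $x$ |
| $[\ell,h]$ | Screening interval |
| $W^t$ | Surrogate values after $t$ tests, with $W^0=W$ |
| $A_{\mathbf k},\ L_z$ | Assignment value and dual objective |
| $m_i(q)$ | Cutoff of unit $i$ at prices $q$ |
| $p,\ r$ | Prices used by the rule, and hidden prices used in the proof |
| $\Psi$ | Whittle bound |
| $q\wedge q',\ q\vee q'$ | Coordinatewise minimum and maximum |

## Appendix B: Proofs

### B.1 Accounting for the loss

**Lemma 1.** *The intervals are well defined, $0\le\ell\le W(x)\le h\le1$, and $\mathbb EW(x)=v(x)$. At a nonterminal state, for every real $\lambda$,*
$$\Delta_x(\lambda):=\mathbb E(W(x)-\lambda)^+-\mathbb E(W'-\lambda)^++c(x)\ge0.$$
*If $\ell<h$, then*
$$\Delta_x(\lambda)=\mathbb E\Big[(\ell-\max\{W',\lambda\})^++(\min\{W',\lambda\}-h)^+\Big].\tag{5}$$

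*Proof.* By backward induction, $W'\in[0,1]$ and $\mathbb EW'=v$, where $v=v(x)$. Hence $\mathbb E(W'-v)^+=\mathbb E(v-W')^+$.

Suppose $c(x)$ is at least this number, so that $W(x)=v$. The difference $\mathbb E(W'-\lambda)^+-(v-\lambda)^+$ equals $\mathbb E(W'-\lambda)^+$ for $\lambda\ge v$ and $\mathbb E(\lambda-W')^+$ for $\lambda\le v$. It is largest at $\lambda=v$, where it is at most $c(x)$.

Otherwise, continuity and monotonicity give unique solutions $0<\ell<v<h<1$ of (1). Since $W(x)=W'+(\ell-W')^+-(W'-h)^+$, its mean is $v$. Checking the cases $W'<\ell$, $W'\in[\ell,h]$ and $W'>h$ gives
$$(W(x)-\lambda)^+-(W'-\lambda)^++(W'-h)^+=(\ell-\max\{W',\lambda\})^++(\min\{W',\lambda\}-h)^+.$$
Taking expectations proves (5). ∎

Separate the assignments that serve unit $i$ from those that do not. If there is at least one seat, this gives
$$A_{\mathbf k}(z)=A^{-i}(z_{-i})+\big(z_i-\lambda_i(z_{-i})\big)^+,\tag{6}$$
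where $A^{-i}$ is the optimum without $i$ and the threshold $\lambda_i$ does not depend on $z_i$. In the single-program case with $z\ge0$, $\lambda_i$ is the $k$-th largest of the other entries.

Draw every protocol path in advance, and let $W^t$ be the vector of surrogate values at the states reached after $t$ tests. Given $\mathcal F_t$, the unread paths are independent and follow their protocols. Testing $i$ changes only coordinate $i$, and $W_i^t$ is $W_i^{t+1}$ clipped to $[\ell_i,h_i]$.

**Lemma 2.** *Consider a policy that stops at time $T$ with assignment $\sigma$, and that tests only units with $\ell_i<h_i$. Its value is*
$$\Psi(\mathbf k)-\mathbb E\sum_{t<T}\xi_t-\mathbb E\zeta,$$
*where, with $i$ the unit tested at time $t$ and $\lambda=\lambda_i(W^t_{-i})$,*
$$\xi_t=(\ell_i-\max\{W_i^{t+1},\lambda\})^++(\min\{W_i^{t+1},\lambda\}-h_i)^+,$$
$$\zeta=A_{\mathbf k}(W^T)-\sum_{(i,j)\in\sigma}(W_i^T-e_{ij}).$$

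*Proof of Lemma 2 and Proposition 1.* The case with no seats is trivial. Take any policy and put $\Psi_t=\mathbb E[A_{\mathbf k}(W^t)\mid\mathcal F_t]$. Suppose it tests unit $i$ in state $x$ at time $t$. By (6) and conditional independence,
$$\Psi_t+c(x)-\mathbb E[\Psi_{t+1}\mid\mathcal F_t]=\mathbb E[\Delta_x(\lambda)\mid\mathcal F_t].$$
Surrogate values have the current scores as their conditional means. The expected final yield is therefore $\mathbb E\Psi_T-\mathbb E\zeta$.

Since $T\le N-n$, summing over $t$ shows that the value of the policy is $\Psi(\mathbf k)-\mathbb E\sum_{t<T}\Delta_x(\lambda)-\mathbb E\zeta$. Both subtracted terms are nonnegative, which proves Proposition 1. Substituting (5) proves Lemma 2. ∎

### B.2 The margin rule

**Lemma 3.** *For every $z$ and all $q,q'\ge0$,*
$$L_z(q\wedge q')+L_z(q\vee q')\le L_z(q)+L_z(q').\tag{7}$$
*If all $k_j\ge1$, the minimizers of $L_z$ form a nonempty compact set closed under $\wedge$ and $\vee$. If also $z\in[0,1]^n$, they lie in $[0,1]^d$.*

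*Proof.* The linear part of $L_z$ satisfies (7) with equality. Each other term is $f(q)=\max\{0,\max_j(z_i-e_{ij}-q_j)\}$. It satisfies $f(q\wedge q')=\max\{f(q),f(q')\}$ and $f(q\vee q')\le\min\{f(q),f(q')\}$. This proves (7), and closure under $\wedge$ and $\vee$ follows. The function $L_z$ is continuous and at least $\sum_jq_j$, which gives existence and compactness. If $z\in[0,1]^n$, lowering a price from above $1$ to $1$ changes no term $f$ and reduces the linear part. ∎

Fix an iteration of the rule. Complementary slackness for $\sigma$ and $p$ gives three facts.

- **(S1)** If $(u,j)\in\sigma$, then $m_u(p)=e_{uj}+p_j\le h_u$.
- **(S2)** If $u$ is not shortlisted, then $h_u\le m_u(p)$.
- **(S3)** If $p_j>0$, then $\sigma$ fills program $j$.

In particular, a tested unit has $\ell_i<m_i(p)\le h_i$. Its state is therefore nonterminal, and Lemma 2 applies.

**Lemma 4.** *(a) If $z_u\le h_u$ for all units off the shortlist, then $L_z(q\wedge p)\le L_z(q)$ for all $q\ge0$.*

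*(b) Suppose $g=\max_{u\text{ shortlisted}}(m_u(p)-\ell_u)>0$, and put $p^-_j=(p_j-g)^+$. If $z_u\ge\ell_u$ for all shortlisted units, then $L_z(q\vee p^-)\le L_z(q)$ for all $q\ge0$.*

*Proof.* (a) Raise prices from $p$ to some $y\ge p$. By (S2), units off the shortlist contribute zero at both price vectors. For $(u,j)\in\sigma$, (S1) gives $m_u(y)\le m_u(p)+y_j-p_j$, so the term of $u$ falls by at most $y_j-p_j$. Program $j$ has at most $k_j$ such units. Hence $L_z(y)\ge L_z(p)$. Take $y=q\vee p$ and apply (7).

(b) Lower prices from $p^-$ to some $y$ with $0\le y\le p^-$. Only programs with $p_j^->0$ change price, and these are full by (S3). Let $u$ be assigned to such a program $j$. In passing from $p$ to $p^-$, every price fell by at most $g$, and price $j$ fell by exactly $g$. Hence
$$m_u(p^-)=e_{uj}+p_j^-=m_u(p)-g\le\ell_u\le z_u.$$
In passing from $p^-$ to $y$, the term of $u$ therefore rises by at least $p_j^--y_j$. No unit's term falls, so $L_z(y)\ge L_z(p^-)$. Take $y=q\wedge p^-$ and apply (7). ∎

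**Proof of Theorem 1.** Let $p^t$ be the prices of the rule at time $t$. By Lemma 4(a), $L_{W^t}$ has a minimizer $q\le p^t$. By Lemma 3 there is a largest such minimizer, which we call $r^t$.

Fix $t<T$, and let $i$ be the tested unit. Write $z,p,r$ for $W^t,p^t,r^t$, and write $z',p',r'$ for the same objects at time $t+1$. The endpoints $\ell_i,h_i$ refer to time $t$. The test changes no unit off the shortlist. Lemma 4(a), applied to the new vector of upper endpoints, therefore gives $p'\le p$. In particular, $r'\le p$.

*Step 1: A test can lose in only one way.* Replace $z_i$ by any number $s\ge h_i$. By Lemma 4(a), the minimum in (2) may be taken over $q\le p$. For such $q$ we have $m_i(q)\le m_i(p)\le h_i$, so the term of unit $i$ equals $s-m_i(q)$. Thus $A_{\mathbf k}$ has slope one in $s$ on $[h_i,\infty)$, and (6) gives $\lambda\le h_i$.

The second term of $\xi_t$ therefore vanishes. If $z_i'\ge\ell_i$, so does the first. If $z_i'<\ell_i$, then $z_i=\ell_i$, and (6) gives
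$$\xi_t=A_{\mathbf k}(z)-A_{\mathbf k}(z').\tag{8}$$

*Step 2: The tested unit is at the hidden margin.* By Lemma 4(b), $r\vee p^-$ minimizes $L_z$. It is at most $p$, so maximality of $r$ gives $r\ge p^-$. Since $i$ attains $g$,
$$m_i(r)\ge m_i(p)-g=\ell_i.\tag{9}$$

*Step 3: Hidden prices never rise, and their fall pays for the loss.* Suppose first that $z_i'\ge\ell_i$. Then either $z'=z$, or $z_i=h_i<z_i'$. In both cases $L_{z'}-L_z$ is constant on $\{q\le p\}$, as in Step 1. So $r'$ minimizes $L_z$ on this set, and hence globally. Thus $r'\le r$, and here $\xi_t=0$.

Suppose next that $z_i'<\ell_i=z_i$. The function
$$\varphi(q)=L_z(q)-L_{z'}(q)=\big(\ell_i-\max\{z_i',m_i(q)\}\big)^+$$
is nonincreasing in $q$. Using this fact, then (7), then optimality of $r'$,
$$L_z(r\vee r')-L_z(r)\le L_{z'}(r\vee r')-L_{z'}(r)\le L_{z'}(r')-L_{z'}(r\wedge r')\le0.$$
So $r\vee r'$ is a minimizer of $L_z$ below $p$, and again $r'\le r$. By (8), (2) and (9),
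$$\xi_t\le L_z(r')-L_{z'}(r')\le\big(\ell_i-m_i(r')\big)^+\le m_i(r)-m_i(r')\le\sum_j(r_j-r_j').$$
Summing over $t$ in both cases gives $\sum_{t<T}\xi_t\le\sum_jr_j^0$ on every realization.

*Step 4: Stopping loses nothing.* Let $\sigma,p$ be the final assignment and prices. Shortlisted units have $W_u^T\ge\ell_u\ge m_u(p)$, and the others have $W_u^T\le h_u\le m_u(p)$. By (S1) and (S3), $L_{W^T}(p)=\sum_{(u,j)\in\sigma}(W_u^T-e_{uj})$. So $\sigma$ is optimal for $W^T$, and $\zeta=0$.

*Conclusion.* Lemma 2 now gives
$$\mathrm{MR}(\mathbf k)\ge\mathbb E\Big[A_{\mathbf k}(W)-\sum_jr_j^0\Big].$$
The bracket is the dual objective for capacities $\mathbf k-\mathbf 1$, evaluated at $r^0$. By weak duality it is at least $A_{\mathbf k-\mathbf 1}(W)$. Also, $\kappa\sum_jr_j^0\le\sum_jk_jr_j^0\le A_{\mathbf k}(W)$, and $\sum_jr_j^0\le d$ by Lemma 3. These prove the three bounds against $\Psi$. Proposition 1 gives them against $\mathrm{OPT}$. ∎

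**Proof of Corollary 1.** Run the rule with test costs multiplied by $\gamma>0$. Let $B(\gamma)$ be its expected yield and $S(\gamma)$ its expected unscaled screening cost. With $V=V^*(\alpha,\mathbf k-\mathbf 1)$, Theorem 1 gives
$$B(\gamma)\ge V+\gamma\,(S(\gamma)-\alpha).$$
If $S(\varepsilon/\alpha)\le\alpha$, the rule with $\gamma=\varepsilon/\alpha$ suffices.

Otherwise, note that $S(\gamma)=0$ once all scaled costs are at least $1$. Bisection then finds $\gamma_1<\gamma_2\le\gamma_1+\varepsilon/\alpha$ with $S(\gamma_1)>\alpha\ge S(\gamma_2)$. Choose $\theta$ so that $\theta S(\gamma_1)+(1-\theta)S(\gamma_2)=\alpha$. The corresponding lottery has expected yield at least
$$V-(\gamma_2-\gamma_1)(1-\theta)(\alpha-S(\gamma_2))\ge V-\varepsilon.\qquad∎$$

**Proof of Corollary 2.** A selection with $K$ real units collects at most $g_{K+1}+\dots+g_n$ from dummies, and the best dummies attain this. Up to the constant $\sum_Kg_K$, the two problems thus have the same optimum, and our policy earns at least the value of the margin rule. It suffices to show $\sum_t\xi_t\le\eta$ on every realization.

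Call a step *lossy* if $\xi_t>0$. By Step 1 above, $\xi_t$ is then the length of the interval $I_t=(\max\{W_i^{t+1},\lambda\},\ell_i]$. The other $n-1$ shortlisted units have lower endpoints at least $\ell_i>\lambda$. So $\lambda$ is the largest surrogate value off the shortlist, and
$$r^{t+1}\le W^{t+1}_{(n)}=\max\{W_i^{t+1},\lambda\}.$$
By (9) and Step 3, every unit tested later has lower endpoint at most $r^{t+1}$. The intervals $I_t$ are therefore disjoint and descending.

It also follows that the $n-1$ other units shortlisted at the first lossy step are never tested again. At each later lossy step their surrogate values exceed $\lambda$, so they and the tested unit make up the shortlist. Hence the same dummies are shortlisted at all lossy steps.

Some dummy is off the shortlist, because the tested unit is real. Some dummy is on it, since otherwise the units off the shortlist are exactly the dummies and $\lambda=h_{(n+1)}>\ell_i$. At every lossy step, dummies off the shortlist have value at most $\lambda$, and those on it have value at least $\ell_i$. All the intervals $I_t$ thus lie between the same two consecutive values $g_K$ and $g_{K+1}$. ∎

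### B.3 The cautious rule

**Proof of Theorem 2.** Assume first that the $W_i$ are almost surely distinct. Let $G$ be the event that $a_t\le W_{(k+1)}$ and $W_{(k)}\le b_t$ for all $t\le T$. Each new quantile violates its inequality with conditional probability at most $\delta$. There are at most $N$ iterations, so $\mathbb P(G^c)\le2\delta N$. On $G$ we always have $a_t<b_t$.

The bands are nested, so every interval tested before time $t$ contains $[a_t,b_t]$. When $a_t<b_t$, it follows that for every unit $u$,
$$W_u^t\le a_t\iff W_u\le a_t,\qquad W_u^t\ge b_t\iff W_u\ge b_t.\tag{10}$$

*Step 1: On $G$, tests lose nothing.* On $G$ we have $W_{(k)}>a_t$ and $W_{(k+1)}<b_t$. By (10), at least $k$ entries of $W^t$ exceed $a_t$, and at most $k$ are at least $b_t$.

If the first term of $\xi_t$ were positive, then $W_i^t=\ell_i\le a_t$ and $\lambda<a_t$. At most $k-1$ entries would then exceed $a_t$. If the second term were positive, then $W_i^t=h_i\ge b_t$ and $\lambda>b_t$. At least $k+1$ entries would then be at least $b_t$. Hence $\xi_t=0$ on $G$. Off $G$ we use $\xi_t\le1$.

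*Step 2: Few units remain in doubt at the end.* Condition on $\mathcal F_T$, write $a=a_T$ and $b=b_T$, and suppose $a<b$. Let $U=\{u:h_u\ge b\}$. No interval covers the band, so units in $U$ have $\ell_u>a$. Thus $W_u^T>a$ on $U$, and $W_u^T<b$ off $U$.

Each of the events $W_{(k+1)}\le a$ and $W_{(k)}\ge b$ has conditional probability above $\delta$. By (10), the first forces $|U|\le k$ and the second forces $|U|\ge k$. So $|U|=k$. The first event then says that $W_u\le a$ for all $u\notin U$, and the second that $W_u\ge b$ for all $u\in U$. Conditional independence and $1-s\le e^{-s}$ give
$$\sum_{u\notin U}\mathbb P(W_u>a\mid\mathcal F_T)\le\Lambda,\qquad\sum_{u\in U}\mathbb P(W_u<b\mid\mathcal F_T)\le\Lambda.\tag{11}$$

By (2) at price $a$,
$$A_k(W^T)\le\sum_{u\in U}W_u^T+\sum_{u\notin U}(W_u^T-a)^+.$$
The units served have total score at least that of $U$. Together with (10) and (11), this gives $\mathbb E[\zeta\mid\mathcal F_T]\le(b-a)\Lambda$.

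*Step 3: The final band is narrow.* Let $Z$ count the units with $W_u\in(a,b)$. By (11), its conditional mean is at most $2\Lambda$. So $Z\le\rho$ with conditional probability at least $1/2$. In that case at least $k-\rho$ entries of $W$ are at least $b$, and at most $k+\rho$ exceed $a$. Then
$$R_k:=W_{(k-\rho)}-W_{(k+\rho+1)}\ge b-a.$$
Hence $\mathbb E[\zeta\mid\mathcal F_T]\le2\Lambda\,\mathbb E[R_k\mid\mathcal F_T]$ when $a<b$.

The event $a\ge b$ is contained in $G^c$, and always $\zeta\le k$. By Lemma 2,
$$\Psi(k)-\mathrm{CR}(k)\le2\Lambda\,\mathbb ER_k+(N-n+k)\,\mathbb P(G^c)\le2\Lambda\,\mathbb ER_k+\frac2N.$$
This is (3).

*Step 4: Sum over capacities.* The spacings $W_{(m)}-W_{(m+1)}$ add up to $1$, and each occurs in at most $2\rho+1$ of the $R_k$. The sum of (3) over $k$ is therefore at most
$$2\Lambda(8\Lambda+3)+2=144\ln^2N+18\ln N+2\le175\ln^2N,$$
where we used $N\ge2$.

For a general population, run the rule on benefits $(1-\varepsilon)Y_i+\varepsilon_i$ and costs $(1-\varepsilon)c$, with $\varepsilon_i\in(0,\varepsilon)$. The surrogate values become $(1-\varepsilon)W_i+\varepsilon_i$. Their supports are finite, so the $\varepsilon_i$ can be chosen to make them disjoint.

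The perturbed value of any policy exceeds $1-\varepsilon$ times its true value by an amount in $[0,k\varepsilon]$. The left side of (4) is therefore at most $(175\ln^2N+n^2\varepsilon)/(1-\varepsilon)$. This is below $200\ln^2N$ for small $\varepsilon$. ∎

### B.4 The examples

**Proof of Proposition 2.** An untested unit has $\ell=1/4$ and $h=3/4$. When the margin rule tests, $h_{(k+1)}>1/4$. So at least $k$ other units are not known to be negative, and $\lambda\ge1/4$. Thus every $\xi_t$ is zero and $\mathrm{MR}(k)=\mathrm{OPT}(k)=\Psi(k)$. With $P=\sum_iY_i$ and $k\ge0.6n$, Hoeffding's inequality gives
$$\Psi(k)=\frac k4+\frac12\mathbb E\min\{k,P\}\ge\frac{n+k}4-ne^{-0.02n}.$$

Now fix a committing policy with set $D$. The event that unit $i$ is tested is independent of $Y_i$. Its expected test cost therefore equals $\frac14\mathbb E[Y_i\mathbf 1\{i\text{ tested}\}]$. For $i\notin D$, this is at least $\frac14\mathbb E[Y_i\mathbf 1\{i\text{ served}\}]$. The value of the policy is thus at most $\mathbb EA_k(z)$, where $z_i=1/2$ on $D$ and $z_i=3Y_i/4$ off $D$.

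Let $K$ count the positive entries of $z$. Each is at least $1/2$, so
$$A_k(z)\le\frac k4+\sum_i\Big(z_i-\frac14\Big)^+-\frac{|K-k|}4.$$
Each summand has mean $1/4$. The value is therefore at most $(n+k)/4-\mathbb E|K-k|/4$.

Write $K-k=n-k-B$, where $B$ is Binomial$(m,1/2)$ and $m=n-|D|$. If $m\le0.1n$, then $\mathbb E|K-k|\ge0.05n$. Otherwise, take an independent copy $\tilde B$. The variable $2(B-\tilde B)$ is a sum of $2m$ independent signs, whose mean absolute value is at least $\sqrt m$ by Khintchine's inequality. Hence
$$\mathbb E|K-k|\ge\tfrac12\mathbb E|B-\tilde B|\ge\sqrt m/4\ge\sqrt n/13.$$
In both cases the loss is at least $\sqrt n/60$ for large $n$. ∎

**Proof of Proposition 3.** All tests below are exact, and the intervals come from Remark 1.

(i) Fix $\theta\in(0,1/2)$. Take $k-1$ units of known benefit $\theta$, and two further units.

- Unit 1 is Bernoulli$(\theta)$ with test cost $\theta(1-\theta)^2$. It has $\ell_1=\theta-\theta^2$ and $h_1=2\theta-\theta^2$.
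- Unit 2 is Bernoulli$(\theta^2)$ with test cost $\theta^2(1-\theta+\theta^2/2)$. It has $h_2=\theta-\theta^2/2$.

Only unit 2 is off the shortlist, and $\ell_1<h_2$, so the rule tests unit 1. All units together have expected benefit $k\theta+\theta^2$. Hence
$$\mathrm{MR}(k)\le k\theta+\theta^2-\theta(1-\theta)^2\le(k-1)\theta+3\theta^2.$$
Testing nobody earns $k\theta$. Letting $\theta\to0$ proves the claim.

(ii) Take $k-1$ units of known benefit $1$, one Bernoulli$(3/4)$ unit and one Bernoulli$(1/4)$ unit, with test costs $1/16$. The two intervals are $[1/4,11/12]$ and $[1/12,3/4]$. Thus
$$\Psi(k)=k-1+\frac34\cdot\frac{11}{12}+\frac14\Big(\frac14\cdot\frac34+\frac34\cdot\frac14\Big)=k-1+\frac{25}{32}.$$
Stopping at once earns $k-1+3/4$. A policy that begins with a test pays at least $1/16$, and its expected yield is at most the full-information yield $k-1+13/16$. Hence $\mathrm{OPT}(k)=k-1+3/4=\Psi(k)-1/32$. ∎
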